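# Peak-Aware One-Way Trading: Order-Optimal Bounds by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a simpler proof of the main theorem of Bibbens, Lechowicz, Christianson, Sun and Hajiesmaili on *peak-aware one-way trading* (PA-OWT). For prices in $[L,U]$, peak coefficient $C$ and horizon $T$, the theorem places the best competitive ratio between $\sqrt{\kappa}/(2\sqrt3)$ and $2\sqrt{\kappa}$, where $\kappa=U/(L+C/T)$. We obtain the upper bound by buying equal lots under one reservation price and counting the cheap rounds. We obtain the lower bound from a product inequality that also contains their lower bound for algorithms with advice. Finally, one short lemma recovers the guarantees of their two specific algorithms. No constant is weakened and no assumption is added.

## 1 Introduction

In one-way trading, a player must acquire one unit of an asset while its prices $p_1,\dots,p_T\in[L,U]$ arrive one at a time. Bibbens et al. [1] added a charge on the largest purchase, so that buying the amounts $x_1,\dots,x_T$ costs $\sum_t p_tx_t+C\max_t x_t$. The new term models the demand charge on an electricity bill. With $\kappa=U/(L+C/T)$, and under the assumptions recalled in Section 2, their main result is the following.

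**Theorem 1.1** ([1, Theorems 3.2 and 4.1]). *PA-OWT admits a $2\sqrt\kappa$-competitive online algorithm, and every online algorithm has competitive ratio at least $\max\{1,\sqrt\kappa/(2\sqrt3)\}$.*

Their algorithm, PAWS, is modeled on the water-filling solution of the dual linear program. It sizes each purchase by the depth of the price below a water level, and uses a rate limiter to meet the deadline. Yet the resulting bound resembles the ratio $\sqrt{U/L}$ of the elementary reservation price policy for online search [2]. This suggests a question:

> *Does the elementary reservation price argument already prove Theorem 1.1?*

### 1.1 Contributions

We show that it does, once the unit is cut into the right number of lots. The proofs of Theorems 3.1 and 4.1 below form a complete proof of Theorem 1.1, and neither uses a lemma.

**Competitive results.** Our algorithm buys $\lceil C/\Phi\rceil$ equal lots with reservation price $\Phi$, and is $2\sqrt\kappa$-competitive (Theorem 3.1). Since the upper bound in [1] is stated for PAWS in particular, we prove that statement too (Theorem 3.3).

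**Learning-augmented results.** We show that consistency times robustness is at least $\kappa/12$ (Theorem 4.1). This gives both known-horizon lower bounds of [1]. We also recover the guarantees of their learning-augmented algorithm PAWS-DA (Theorem 5.1).

**Technical insights.** The upper bound in [1] locates the first compulsory trade and bounds the water-filling purchases before and after it. It treats a binding and a non-binding rate limiter separately, and then applies a duality inequality. We replace these steps by a count: a player who needs $k$ rounds can discard $T-k$ expensive ones, so it pays a high price only if fewer than $k$ rounds are cheap.

For the lower bounds, [1] solves a min–max problem and later gives a second argument for algorithms with advice. We choose the adversary's opening price from the guarantee that the algorithm claims. Then there is nothing to optimize, and one argument serves both purposes.

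### 1.2 Related Work

**Peak-aware trading.** The only earlier proof of Theorem 1.1 that we know is in [1]. We take from that paper the threshold $\sqrt{U(L+C/T)}$, the plan of showing that a forced purchase implies a costly optimum, and the two-block instances, including the idea of testing whether half the unit is bought in the first block. PAWS and PAWS-DA are theirs. Our analysis of those two algorithms keeps their duality inequality, in the form (3), and their case divisions for the advice, so the simplification there is smaller.

**Online search.** The reservation price $\sqrt{LU}$ and its analysis are due to El-Yaniv et al. [2]. Buying $k$ equal lots is the $k$-search problem of Lorenz et al. [4], and using a constant threshold for all lots is a known baseline (see, e.g., [3]). Our contribution is to choose $k$ from the peak coefficient and to compare against the unrestricted peak-aware optimum.

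**Learning-augmented algorithms.** A lower bound in product form appears in Sun et al. [5], who show that consistency times robustness is at least $U/L$ for deterministic 1-max search.

## 2 Problem and Preliminaries

This section recalls the model of [1] and fixes notation.

### 2.1 Problem Formulation

In round $t\in[T]$, the player sees $p_t$ and irrevocably buys $x_t\in[0,1]$. A schedule $x$ is *feasible* if $\sum_t x_t\ge1$, and its cost is
$$\mathrm{Cost}(x)=\sum_{t}p_tx_t+C\max_t x_t .$$
We write $x^*$ for a cheapest feasible schedule and $\mathrm{OPT}$ for its cost. An online algorithm is *$\gamma$-competitive* if it always produces a feasible schedule of cost at most $\gamma\,\mathrm{OPT}$.

A learning-augmented algorithm also sees, by round $t$, the entry $\hat x_t$ of a feasible schedule $\hat x$ called the *advice*. It is *$\alpha$-consistent* if its cost is always at most $\alpha\,\mathrm{Cost}(\hat x)$, and *$\gamma$-robust* if its cost is always at most $\gamma\,\mathrm{OPT}$. Necessarily $\alpha,\gamma\ge1$.

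### 2.2 Preliminaries & Assumptions

**Assumption 1** (as in [1]). *The parameters $L,U,C,T$ are known, all prices lie in $[L,U]$ with $L\ge0$, and $0<C<(T-1)(U-L)$.*

Set $B=L+C/T$, so that $\kappa=U/B$. We use the upper bound on $C$ only through its consequences $T\ge2$ and $B\le U$. A feasible schedule pays at least $L$ for the asset and has an entry of size at least $1/T$. Hence $\mathrm{OPT}\ge B$.

## 3 Competitive Algorithms for PA-OWT

We first prove the upper bound of Theorem 1.1 with equal lots, and then turn to PAWS. Throughout this section $\Phi=\sqrt{UB}$, so that
$$\Phi=\sqrt\kappa\,B\ge B\qquad\text{and}\qquad U=\sqrt\kappa\,\Phi. \tag{1}$$

### 3.1 Designing the Equal-Lot Algorithm

Call a round *cheap* if $p_t\le\Phi$, and *expensive* otherwise. Let $k=\lceil C/\Phi\rceil$, the smallest number of equal lots whose peak charge $C/k$ is at most $\Phi$. Since $\Phi\ge C/T$, we have $1\le k\le T$.

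> **Algorithm 1 (LOTS).** Discard the first $T-k$ expensive rounds as they arrive. Buy $1/k$ in each of the first $k$ rounds that are not discarded.

At most $T-k$ rounds are discarded, so LOTS buys exactly one unit.

### 3.2 Competitive Analysis

**Theorem 3.1.** *LOTS is $2\sqrt\kappa$-competitive.*

*Proof.* Suppose LOTS buys in an expensive round. It has already discarded $T-k$ others, so at most $k-1<C/\Phi$ rounds of the whole instance are cheap. Therefore
$$\Phi\le\sum_{t\text{ expensive}}\Phi x_t^*+\sum_{t\text{ cheap}}\Phi x_t^*\le\sum_t p_tx_t^*+C\max_t x_t^*=\mathrm{OPT}.$$

Thus a price above $\Phi$ is paid only if $\mathrm{OPT}\ge\Phi$, and by (1) such a price is at most $U\le\sqrt\kappa\,\mathrm{OPT}$. Every other price paid is at most $\Phi=\sqrt\kappa B\le\sqrt\kappa\,\mathrm{OPT}$, and so is the peak charge. The one unit bought and the peak charge together cost at most $2\sqrt\kappa\,\mathrm{OPT}$. ∎

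In particular, this ratio is available to a player who can only switch a fixed load on or off, and who learns only whether each price exceeds $\Phi$.

### 3.3 The Guarantee for PAWS

Both algorithms of [1] have the following form. Fix a cap $m\ge1/T$. In round $t$, form a *request* $z_t\in[0,m]$ and buy
$$x_t=\min\bigl\{r_t,\ \max\{z_t,\ r_t-(T-t)m\}\bigr\},\qquad\text{where } r_t=1-\sum_{s<t}x_s. \tag{2}$$
In [1] the cap is truncated at $1$, which changes no purchase because $r_t\le1$. Inequalities between vectors below are entrywise.

**Lemma 3.2.** *Rule (2) buys exactly one unit, keeps every $x_t$ in $[0,m]$, and satisfies $x\le z$ or $x\ge z$.*

*Proof.* The rule makes $r_{t+1}$ the point of $[0,(T-t)m]$ nearest to $r_t-z_t$. Also $r_1\le Tm$. Hence $r_{T+1}=0$ and $0\le r_t\le(T-t+1)m$, which gives $0\le x_t\le m$.

Consider the first round, if any, with $x_t\ne z_t$. If $x_t<z_t$, then $r_{t+1}=0$ and all later purchases are $0$, so $x\le z$. If $x_t>z_t$, then $r_{t+1}=(T-t)m$ and all later purchases are $m$, so $x\ge z$. ∎

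The count of cheap rounds is replaced by an average. For any schedule $x$ that buys exactly one unit,
$$\min_t\,(p_t+Cx_t)\le\sum_t x_t^*(p_t+Cx_t)\le\sum_t p_tx_t^*+C\max_t x_t^*=\mathrm{OPT}. \tag{3}$$

PAWS is rule (2) with requests $d_t=(\Phi-p_t)_+/C$ and cap $m=(\Phi-L)/C$. Here $m\ge1/T$ because $\Phi\ge B$.

**Theorem 3.3** ([1, Theorem 3.2]). *PAWS is $2\sqrt\kappa$-competitive.*

*Proof.* Apply Lemma 3.2. The peak charge is at most $Cm\le\Phi$. If $x\le d$, no price above $\Phi$ is paid. If $x\ge d$, then $\mathrm{OPT}\ge\Phi$ by (3). The last paragraph of the proof of Theorem 3.1 now applies unchanged. ∎

## 4 A Fundamental Limit

We now prove the lower bounds with and without advice at once. For Theorem 1.1 alone, the reader may set $\alpha=\gamma$ and regard $\hat x$ as an offline comparison schedule.

**Theorem 4.1.** *Every $\alpha$-consistent, $\gamma$-robust algorithm satisfies $\alpha\gamma\ge\kappa/12$.*

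*Proof.* Let $q=6\gamma B$. We may assume $q\le U$, since otherwise $\gamma>\kappa/6$. Split the horizon into a first block of $n=\lceil T/2\rceil$ rounds and a second block of $T-n$ rounds. Each has at least $T/3$ rounds.

Throughout the first block, offer the price $q-C/n$. It lies in $[L,U]$ because $L+C/n\le3B\le q$. Let $\hat x$ spread one unit evenly over this block, so that $\mathrm{Cost}(\hat x)=q$. The algorithm buys some total $s$ in the block, which cannot depend on later prices. Its peak is at least $s/n$, so its cost is at least $qs$.

- If all later prices are $L$, buying evenly in the second block costs at most $3B$. Robustness gives $qs\le3\gamma B$, that is, $s\le1/2$.
- If all later prices are $U$, the algorithm therefore pays at least $U/2$. Consistency gives $U/2\le\alpha q=6\alpha\gamma B$. ∎

Since $\mathrm{OPT}\le\mathrm{Cost}(\hat x)$, every $\gamma$-robust algorithm is also $\gamma$-consistent, and so $\gamma^2\ge\kappa/12$. This includes any $\gamma$-competitive algorithm that ignores the advice, which completes the proof of Theorem 1.1.

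Taking $\alpha=1+\epsilon$ as well, we recover [1, Theorem 5.1]: every $(1+\epsilon)$-consistent, $\gamma$-robust algorithm has
$$\gamma\ge\max\Bigl\{1,\ \frac{\sqrt\kappa}{2\sqrt3},\ \frac{\kappa}{12(1+\epsilon)}\Bigr\}.$$
For randomized algorithms, the same proof applies with $s$ and the algorithm's costs replaced by their expectations.

## 5 Learning-Augmented Algorithms for PA-OWT

This section is not needed for Theorem 1.1. It shows that Lemma 3.2 also yields the matching upper bound with advice.

### 5.1 The Requests of PAWS-DA

Given $\epsilon\ge0$, PAWS-DA [1] is rule (2) with one of two choices of cap and requests.

**Near 1-consistency ($\epsilon<1$).** The cap is $m=(U-L)/C\ge1/T$. The request $z_t$ is the *backlog* $\sum_{s\le t}\hat x_s-\sum_{s<t}x_s$, clipped to $[0,m]$.

**General consistency ($\epsilon\ge1$).** Set
$$\eta=\min\{\epsilon,\sqrt\kappa\},\qquad \Phi=L+\eta B/2,\qquad H=U/\eta,\qquad m=H/C.$$
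Let $y_t$ be the largest number in $[0,\hat x_t]$ with $\mathrm{Cost}(y_1,\dots,y_t,0,\dots,0)\le H$. The request is $z_t=\max\{y_t,d_t\}$, where $d_t=(\Phi-p_t)_+/C$. Since $1\le\eta\le\sqrt\kappa$, we have $B\le\eta B\le H\le U$. Hence $m\ge1/T$ and $z_t\le m$, as the lemma requires.

### 5.2 Consistency and Robustness

**Theorem 5.1** ([1, Theorems 5.3 and 5.5]). *For $\epsilon<1$, PAWS-DA is $1$-consistent and $2\kappa$-robust. For $\epsilon\ge1$, it is $(1+\epsilon)$-consistent and $4\max\{\sqrt\kappa,\kappa/\epsilon\}$-robust.*

*Proof.* Write $A=\mathrm{Cost}(\hat x)$. In both regimes, Lemma 3.2 gives $\mathrm{Cost}(x)\le U+Cm$.

**Near 1-consistency.** Robustness follows from $U+Cm\le2U=2\kappa B$.

For consistency, we may cut the advice off when its total reaches one. This does not raise $A$, and it changes no purchase because it only truncates each request at $r_t$.

We claim that $x_t\ge\min\{\hat x_t,m\}$. If some earlier purchase exceeded its request, then $x_t=m$, as in Lemma 3.2. If none did, then $\sum_{s<t}x_s\le\sum_{s<t}\hat x_s$, so both the backlog and $r_t$ are at least $\hat x_t$. The claim then follows from (2).

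Let $v=\max_t\hat x_t$. If $v\le m$, the claim gives $x=\hat x$. Otherwise $A\ge L+Cv>U$, and the claim gives $x\ge\theta\hat x$ with $\theta=m/v$. The remaining $1-\theta$ units have price at most $U$, so
$$\mathrm{Cost}(x)\le\theta\sum_tp_t\hat x_t+(1-\theta)U+Cm=\theta A+(1-\theta)U\le A.$$

**General consistency.** Suppose first that $x\le z$. In each round either $p_t\le\Phi$ or $x_t\le y_t$, so
$$(p_t-L)x_t\le(p_t-L)y_t+(\Phi-L)x_t.$$
Summing over $t$ and adding $C\max_t x_t\le C\max_t y_t+(\Phi-L)$ gives
$$\mathrm{Cost}(x)\le\mathrm{Cost}(y)+L\Bigl(1-\sum_ty_t\Bigr)+\eta B\qquad\text{whenever }x\le z. \tag{4}$$

For consistency, if $A>H$, then $\mathrm{Cost}(x)\le U+H=(1+\eta)H\le(1+\epsilon)A$. If $A\le H$, then $y=\hat x$, so $\sum_tz_t\ge1$ and Lemma 3.2 forces $x\le z$. Now (4) gives $\mathrm{Cost}(x)\le A+\eta B\le(1+\epsilon)A$.

For robustness, if $x\le z$, then (4) gives $\mathrm{Cost}(x)\le3H\le3(\kappa/\eta)\,\mathrm{OPT}$. Otherwise $x\ge z\ge d$, and (3) gives $\mathrm{OPT}\ge\Phi\ge\eta B/2$. Then $\mathrm{Cost}(x)\le2U\le4(\kappa/\eta)\,\mathrm{OPT}$. Finally, $\kappa/\eta=\max\{\sqrt\kappa,\kappa/\epsilon\}$. ∎

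## 6 Conclusion

The order-optimal ratio for PA-OWT follows from the classical reservation price argument, with the lot size chosen to keep the peak charge at most the reservation price. One product inequality supplies the matching lower bounds with and without advice. These arguments preserve the constants of [1] but do not close the gap between them. It would be interesting to determine the exact optimal ratio, and how much is lost by insisting on equal lots.

## References

[1] J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, and M. Hajiesmaili. 2026. Peak-Aware One-Way Trading: Competitive and Learning-Augmented Algorithms for Energy Procurement. arXiv:2610.31447.

[2] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. 2001. Optimal Search and One-Way Trading Online Algorithms. *Algorithmica* 30(1), 101–139.

[3] A. Lechowicz, N. Christianson, J. Zuo, N. Bashir, M. Hajiesmaili, A. Wierman, and P. Shenoy. 2023. The Online Pause and Resume Problem: Optimal Algorithms and An Application to Carbon-Aware Load Shifting. arXiv:2303.17551.

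[4] J. Lorenz, K. Panagiotou, and A. Steger. 2009. Optimal Algorithms for $k$-Search with Application in Option Pricing. *Algorithmica* 55(2), 311–328.

[5] B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. 2021. Pareto-Optimal Learning-Augmented Algorithms for Online Conversion Problems. *NeurIPS 2021*. arXiv:2109.01556.
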